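# Fair Admission Rules for the Ambulance Ramping Problem with an Offload Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work examines how far ambulance ramping can be reduced by re-ordering equally urgent ambulance and walk-in patients, when the new order must be fair to the walk-ins. The setting is the steady-state Markovian priority model of Zuk and Kirszenblat, in which no bed is held idle. Two standards of fairness are compared. If walk-in waiting times may not exceed their first-in, first-out (FIFO) values in the increasing convex order, then no rule frees more than $1/(2e)$ ambulances on average, at any stable load and for any size of offload zone. The exact heavy-traffic limit of the best saving is obtained, and shows this constant to be sharp. If the two groups must instead have identical waiting-time distributions, the least possible ramping is determined up to an additive term that stays bounded in heavy traffic. In that limit, the ramping of patients eligible for the zone can be removed to leading order once the zone reaches an explicit critical size. No such size exists under FIFO.

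## 1. Introduction

An ambulance that reaches a full emergency department (ED) cannot leave until its patient has been handed over. The resulting queue of vehicles is known as ramping, and its literature is surveyed by Li et al. [1]. An offload zone shortens this queue by taking charge of a limited number of the less urgent ambulance patients while they wait for a bed.

Zuk and Kirszenblat [2] solved a three-level priority model of an ED with such a zone, taking the discipline within each level to be first-in, first-out (FIFO). They found that each extra place in the zone helps less than the last, so that there is no "sweet spot" in its size, and they proposed the study of other disciplines.

Ramping can obviously be reduced by favouring ambulance patients over walk-ins of the same acuity. We ask whether it can be reduced without doing so. There is reason to hope that it can, since an ambulance patient ties up a vehicle only when the zone is full. The ED might favour walk-ins while the zone has room, and recover the favour later.

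Almehdawe et al. [3] analysed offload delays when ambulance patients have priority. Laan et al. [4] studied how often a free bed should be given to a patient in the zone. Scheduling with convex costs or triage deadlines has been treated by Van Mieghem [5] and Huang et al. [6]. Their results hold to leading order in heavy traffic, and so do not resolve differences of a bounded number of patients. Liu et al. [7] consider parity of waiting-time statistics when choosing among finitely many given policies. We know of no earlier optimization of ramping under a constraint on the entire waiting-time distribution.

The answer depends on what is meant by fairness. Under *no harm*, walk-ins must do at least as well as under FIFO, as measured by their mean wait beyond every deadline. We show that the saving is then at most $1/(2e)$ ambulances, or about 5.5 ambulance days per month, and that this constant is sharp. Under *equal treatment*, the two groups must have exactly the same waiting-time distribution. The saving can then be arbitrarily large, and a sweet spot appears in heavy traffic. That statistical parity can be a weak safeguard has been observed, for classification, by Dwork et al. [8].

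The model is set out in Section 2. In Section 3, we derive an inequality between ramping and walk-in delay, and show that threshold rules nearly attain it. The no-harm and equal-treatment problems occupy Sections 4 and 5, respectively. Numerical values are given in Section 6, and conclusions in Section 7. The longer estimates are collected in four appendices.

## 2. Queueing Model

We adopt the model of [2]. The ED has $N$ beds, and treatment times are exponential with a common rate $\mu$. We choose the time unit so that $N\mu=1$. Arrivals are Poisson, with total traffic intensity below one, and belong to three non-preemptive priority levels.

High-priority patients arrive by ambulance at rate $h$. Intermediate patients arrive at rate $\lambda>0$, by ambulance at rate $a=p\lambda$ and as walk-ins at rate $w=q\lambda$, where $0<p<1$ and $q=1-p$. Low-priority patients are walk-ins. The offload zone has $M$ places, reserved for intermediate ambulance patients, and is refilled from the vehicles as soon as a place is free. We set
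$$\sigma\equiv h+\lambda,\qquad \varepsilon\equiv1-\sigma .$$
From here on, "ambulance patient" and "walk-in" refer to the intermediate level.

As in [2], we work with wait-conditional quantities, by deleting the periods in which a bed is free. Bed releases then form a Poisson process of unit rate. The low level affects only the no-wait probability $P_{\rm NW}$, which is the same for all patients and all orders of admission.

Let $H$, $X$ and $Y$ count the waiting high-priority patients, ambulance patients (including those in the zone) and walk-ins. Put $L\equiv X+Y$ and $Q\equiv H+L$. A release that finds $H=0$ will be called a *slot*. The slots are independent of the intermediate arrivals.

An *admission rule* selects one intermediate patient at every slot with $L>0$. It may use the history of the queue and independent randomization. To ensure a steady state, we require it to start afresh at each release that finds $Q=0$. The processes $H$, $L$ and $Q$ do not depend on the rule. Since $H$ and $Q$ are M/M/1 queue lengths,
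$$\Pr(Q\ge n)=\sigma^n,\qquad \mathbb EL=\frac{\lambda}{\varepsilon(1-h)} .\tag{1}$$

Let $W$ be the waiting time of a walk-in. Let $Y_t$ count the waiting walk-ins whose *age*, or time since arrival, exceeds $t$. Our measures of performance are the ramping and the mean number of overdue walk-ins,
$$R\equiv\mathbb E(X-M)^+,\qquad U(t)\equiv\mathbb EY_t=w\,\mathbb E(W-t)^+,\tag{2}$$
where the last equality is Little's law. The offload delay rate of [2] is $30(1-P_{\rm NW})(\mathbb EH+R)$ ambulance days per month.

A subscript F will denote FIFO. A rule does *no harm* if
$$U(t)\le U_{\rm F}(t)\quad\text{for all }t\ge0,\tag{3}$$
that is, if $W\le W_{\rm F}$ in the increasing convex order. It gives *equal treatment* if ambulance patients and walk-ins have the same waiting-time distribution. The infima of $R$ over these two classes are denoted $R_{\rm nh}$ and $R_{\rm eq}$. FIFO belongs to both.

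The FIFO wait $W_{\rm F}$ is the time taken for releases minus high-priority arrivals to reach $Q+1$. The integral representation of Davis [9], in the form given in [2, Section 5.1], shows that it is a mixture of exponentials:
$$\Pr(W_{\rm F}>t)=\int e^{-avt}\,\nu(dv).\tag{4}$$
The probability measure $\nu$ has an atom of mass $c_0$ at $v=u$, where
$$c_0\equiv\frac{(\sigma^2-h)^+}{\sigma\lambda},\qquad u\equiv\frac{\varepsilon}{p\sigma},\tag{5}$$
and the rest of its mass lies in the region $av\ge(1-\sqrt h)^2$.

Under FIFO, $(X-M)^+$ counts the waiting ambulance patients who have been followed by at least $M$ ambulance arrivals. Hence $R_{\rm F}=a\,\mathbb E(W_{\rm F}-\Gamma)^+$, where $\Gamma$ is an independent Erlang variable with $M$ phases of rate $a$. Consequently,
$$R_{\rm F}=\int\frac{(1+v)^{-M}}{v}\,\nu(dv),\qquad U_{\rm F}(t)=\frac qp\int\frac{e^{-avt}}{v}\,\nu(dv).\tag{6}$$
We write $m\equiv p\,\mathbb EL$ for the FIFO ramping in the absence of a zone. By *heavy traffic* we mean $\varepsilon\to0$ with $h$ and $p$ fixed.

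## 3. Ambulance Queue Length

Let us observe the stationary system at time zero. Denote by $N_a(t)$, $N_w(t)$ and $N_s(t)$ the numbers of ambulance arrivals, walk-in arrivals and slots in $(-t,0]$. The quantities
$$D_t\equiv L-N_w(t),\qquad \Phi(t)\equiv\mathbb E(D_t-M)^+\tag{7}$$
are independent of the rule and non-increasing in $t$. At most $N_w(t)$ waiting walk-ins have age $t$ or less, so
$$Y_t\ge(Y-N_w(t))^+=(D_t-X)^+,\tag{8}$$
with equality if walk-ins are admitted in their order of arrival. Adding $(X-M)^+$ to both sides gives $(X-M)^++Y_t\ge(D_t-M)^+$. Therefore, *every admission rule satisfies*
$$R+U(t)\ge\Phi(t)\quad\text{for all }t\ge0.\tag{9}$$
For $M=t=0$ this holds with equality, and is Kleinrock's conservation law [10].

### 3.1. Threshold Rules

Let $k$ be a non-decreasing function from $[0,\infty)$ to $\{0,1,\dots,\infty\}$. The associated *threshold rule* keeps the walk-ins in order of arrival. When both groups are waiting, it admits an ambulance patient if and only if $X>k(V)$, where $V$ is the age of the oldest waiting walk-in. This combines the queue-length and laxity thresholds of Chipalkatti et al. [11].

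We shall compare these rules with strict priority. The queue lengths that the two groups would have, if each in turn were given first call on the slots, are
$$Z_a\equiv\sup_{s\ge0}[N_a(s)-N_s(s)],\qquad Z_w\equiv\sup_{s\ge0}[N_w(s)-N_s(s)].$$
Applying (1) with $a$ or $w$ in place of $\lambda$ shows that both have geometric tails, uniformly in heavy traffic, and that
$$\mathbb EZ_a\le\frac{p}{q(1-h)},\qquad \mathbb EZ_w\le\frac{q}{p(1-h)}.\tag{10}$$
Let $U_{\rm pr}$ be the function $U$ for $k\equiv\infty$, so that $U_{\rm pr}(0)=\mathbb EZ_w$. Threshold rules have the following three properties.

(T1) *For every $\tau\ge0$, we have $X\le\max\{k(\tau)+Z_a,\,D_\tau\}$.* Suppose that $X>k(\tau)$, and consider the period since $X$ last rose above $k(\tau)$. If all its slots went to ambulance patients, then $X-k(\tau)\le Z_a$. Otherwise, the last walk-in admitted was older than $\tau$ on admission. All walk-ins who arrived after $-\tau$ are then still waiting, so $Y\ge N_w(\tau)$ and $X\le D_\tau$.

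(T2) *If $X<k(0)$, then $Y\le Z_w$.* An ambulance admission made while $Y>0$ leaves $X\ge k(0)$. Hence every slot since $Y$ was last zero has gone to a walk-in.

(T3) *If $k=\infty$ beyond $\tau$, then $U(t)\le U_{\rm pr}(t-\tau)$ for $t\ge\tau$.* Consider a system with the same slots, in which walk-ins become eligible at age $\tau$ and then have priority. By induction on the order of arrival, each walk-in is admitted no later under the threshold rule than in this system. The shifted arrivals are again Poisson and independent of the slots, which gives the bound.

Now take any rule, with performance measures $R'$ and $U'$. We have $0<R'\le\Phi(0)$, and $\Phi$ decreases continuously to zero, so $\Phi(\tau)=R'$ for some $\tau$. Consider the *capped rule*, which has $k=M$ up to age $\tau$ and $k=\infty$ thereafter.

Property (T1) gives $R\le\mathbb EZ_a+\Phi(\tau)$, and (T3) gives $U(t)\le\mathbb EZ_w$ for $t\ge\tau$. Let $t<\tau$. If $X<M$, then $Y_t\le Z_w$ by (T2). If $X\ge M$, then
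$$Y_t-Y_\tau=(D_t-X)^+-(D_\tau-X)^+\le(D_t-M)^+-(D_\tau-M)^+ .$$
Thus $U(t)\le\Phi(t)-R'+2\mathbb EZ_w$. On applying (9) to the original rule, we find that *every admission rule is matched by a capped rule for which*
$$R\le R'+\mathbb EZ_a,\qquad U(t)\le U'(t)+2\mathbb EZ_w\quad\text{for all }t\ge0.\tag{11}$$
In view of (10), a single parameter describes the whole trade-off between ramping and walk-in delay, up to terms that stay bounded in heavy traffic.

## 4. Walk-In Waiting Time

We now apply (9) at $t=M/a$, which is the mean time needed to fill the zone. On the event $\{L(-t)>N_s(t)\}$, every slot in $(-t,0]$ is used, and so
$$D_t-M=[L(-t)-N_s(t)]+[N_a(t)-M].$$
The second bracket has mean zero and is independent of the first. The positive part of the first is the number of intermediate patients older than $t$ under FIFO. It follows that
$$\Phi(M/a)\ge\lambda\,\mathbb E(W_{\rm F}-M/a)^+=U_{\rm F}(M/a)+\int\frac{e^{-Mv}}{v}\,\nu(dv).$$

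To compare the last integral with $R_{\rm F}$, put $\ell=\ln(1+v)$. The elementary inequalities $M\ell e^{-M\ell}\le1/e$ and $v/\ell\le1+v/2$ give
$$(1+v)^{-M}-e^{-Mv}\le M(v-\ell)e^{-M\ell}\le\frac{v-\ell}{e\ell}\le\frac{v}{2e}.$$
We divide by $v$ and integrate against the probability measure $\nu$. By (6) and (9), *every admission rule satisfies, for all model parameters,*
$$R_{\rm F}-R\;\le\;U(M/a)-U_{\rm F}(M/a)+\frac1{2e}.\tag{12}$$
Apart from the constant, every hour returned to the ambulance service costs an extra hour that some walk-in waits beyond age $M/a$. In particular,
$$0\le R_{\rm F}-R_{\rm nh}\le\frac1{2e}.\tag{13}$$

### 4.1. Heavy Traffic

FIFO is not exactly optimal among the rules that do no harm, and the best saving has an explicit limit. *In heavy traffic, with $M/m\to x\in(0,\infty)$,*
$$R_{\rm F}-R_{\rm nh}\;\longrightarrow\;\tfrac12\,q\,x\,e^{-x}.\tag{14}$$
Both terms on the left diverge like $1/\varepsilon$. The upper bound on their difference is derived in Appendix A. In Appendix B, we attain it with threshold rules that satisfy (3) exactly, at every $t$. Taking $x=1$ and $q$ close to one shows that the constant in (13) cannot be lowered.

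## 5. Equal Waiting Times

If the two groups have equal mean waits, then Little's law gives $\mathbb EX=p\,\mathbb EL$ and $U(0)=q\,\mathbb EL$. Setting $t=0$ in (9), we obtain
$$R\ge R_0\equiv\big[\mathbb E(L-M)^+-q\,\mathbb EL\big]^+.\tag{15}$$
We shall see that this bound is nearly attained even when the entire distributions must agree.

### 5.1. Stack Rule

Let $g\equiv\min(a,w)$. Each intermediate arrival is either placed on a *stack* or declared *fast*. Fast patients are admitted in order of arrival, ahead of the stack. A *round* ends at each release that finds no high-priority or fast patient waiting. The most recently stacked patient, if there is one, is then admitted.

Rounds are of two types. In an *ambulance round*, each ambulance arrival is stacked with probability $g/a$, and all walk-ins are fast. In a *walk-in round*, each walk-in is stacked with probability $g/w$, and all ambulance patients are fast.

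In either type of round, stacked and fast patients arrive at rates $g$ and $\lambda-g$. Hence the *anonymous* system, in which modes of arrival are erased, has a law that does not depend on how the types are chosen. Let $S$ be the height of the stack at the start of a round, in steady state. Choose an integer $K\ge0$ and $\theta\in[0,1)$ such that
$$\Pr(S<K)+\theta\Pr(S=K)=p .$$
A round is made an ambulance round if $S<K$, and with probability $\theta$ if $S=K$. Otherwise it is a walk-in round.

To verify equal treatment, generate the anonymous system and the types first, and assign the modes afterwards. The conditional probability that a patient came by ambulance is as follows.

| | Ambulance round | Walk-in round |
|---|---|---|
| Stacked | $1$ | $0$ |
| Fast | $(a-g)/(\lambda-g)$ | $a/(\lambda-g)$ |

No patient ever waits for someone stacked in an earlier round. A patient's wait is therefore determined by the anonymous arrivals and releases in the current and subsequent rounds. These are independent of the type of the current round, which is ambulance with probability $p$. With weights $p$ and $q$, both rows of the table average to $p$.

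It follows that, for any bounded $f$, the expected sum of $f(\text{wait})$ over the ambulance arrivals in a round is $p$ times the expected sum over all its intermediate arrivals. The two waiting-time distributions thus coincide exactly.

On the other hand, the lowest $K$ places in the stack are filled only in ambulance rounds, and so hold only ambulance patients. Let $G$ count the waiting fast patients, and let $J$ count the ambulance patients stacked above height $K$. Then
$$\min(L,K)-G\le X\le K+G+J .$$
For $M\ge K$, this gives $R\le\mathbb EG+\mathbb EJ$. For $M<K$, it gives
$$R=p\,\mathbb EL-\mathbb E\min(X,M)\le p\,\mathbb EL-\mathbb E\min(L,M)+\mathbb EG\le R_0+\mathbb EG .$$
It is shown in Appendix C that $\mathbb EG+\mathbb EJ\le5/g^2$. We conclude that, *for all model parameters,*
$$R_0\le R_{\rm eq}\le R_0+\frac{5}{\min(a,w)^2},\tag{16}$$
*and a single rule meets the upper bound for every $M$.*

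The error term is bounded in heavy traffic. Moreover, $L=Q-H$ with $\mathbb EH$ fixed, so by (1) the variable $\varepsilon L$ tends to a unit exponential, with convergence of means. Using also (6), we find that, *in heavy traffic with $M/m\to x\in(0,\infty)$,*
$$\frac{R_{\rm eq}}m\to\frac{(e^{-px}-q)^+}{p},\qquad\frac{R_{\rm F}}m\to e^{-x}.\tag{17}$$
The first limit reaches zero at $x^*=\ln(1/q)/p$, which corresponds to a zone of size
$$M^*=\ln(1/q)\,\mathbb EL .\tag{18}$$

### 5.2. Exponential Tails

The wait of a stacked patient includes a full busy period of $Q$. Its variance is therefore at least of order $\varepsilon^{-3}$, compared with $\varepsilon^{-2}$ under FIFO. The sweet spot does not rely on such extreme waits.

*Fix $h$, $p$ and $\delta>0$. There is a $c>0$ such that, for all sufficiently small $\varepsilon$, some rule gives exactly equal treatment and satisfies*
$$R\le R_0+\delta/\varepsilon\ \text{ for all }M,\qquad \Pr(W>t)\le2e^{-c\varepsilon t}\ \text{ for all }t\ge0.\tag{19}$$
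The construction is given in Appendix D.

## 6. Results

The standard test case of [2] has $h\approx0.4222$, $\lambda\approx0.4961$, $p=20/47$, $M=6$ and $1-P_{\rm NW}\approx0.826$. The atom of $\nu$ contributes $1.416$ to $R_{\rm F}$, and the remainder contributes less than $0.004$. Intermediate patients thus account for about 35 lost ambulance days per month.

The argument of Section 4 gives $R_{\rm nh}\ge c_0e^{-Mu}/u\approx1.262$. Fewer than four of those days can therefore be recovered without harming the walk-ins. Under equal treatment the lower bound is $R_0\approx0.2$, but the error term in (16) is too large to certify a gain at this load.

Table 1 lists the heavy-traffic limits (14) and (17) for the same value of $p$. The middle columns are fractions of the diverging quantity $m$, whereas the last column is a number of ambulances.

**Table 1.** Heavy-Traffic Limits for $p=20/47$

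| $x=\lim M/m$ | $R_{\rm F}/m$ | $R_{\rm eq}/m$ | $R_{\rm F}-R_{\rm nh}$ |
|---|---|---|---|
| $0.5$ | $0.607$ | $0.550$ | $0.087$ |
| $1$ | $0.368$ | $0.186$ | $0.106$ |
| $x^*=1.303$ | $0.272$ | $0$ | $0.102$ |
| $2$ | $0.135$ | $0$ | $0.078$ |

The gain under equal treatment is paid for in variability. Suppose that $M/m\to x$ and $R=o(1/\varepsilon)$. Since $w\,\mathbb EW^2=2\int_0^\infty U(t)\,dt$, combining (9) with (21) below and Fatou's lemma gives
$$\liminf\ \mathbb EW^2/\mathbb EW_{\rm F}^2\ \ge\ e^{-px}/q^2 .$$
At the sweet spot, the second moment must grow by a factor of at least $1/q$, which is $1.74$ in this example.

## 7. Conclusions

Two standards of fairness, both met by FIFO, have been found to lead to very different amounts of ramping in the model of [2]. If walk-ins must not be harmed, the FIFO results of [2] are optimal to within the sharp constant $1/(2e)$. If the two groups need only share a waiting-time distribution, then in heavy traffic a zone of size $\ln(1/q)\,\mathbb EL$ suffices to remove the ramping of eligible patients to leading order.

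A practical consequence is that an audit which compares the two groups' waiting times cannot establish that admissions ignore the mode of arrival. The rules of Section 5 pass any such audit, and are offered as constructions rather than as clinical proposals.

Two questions remain open. We have not determined $R_{\rm eq}$ exactly at moderate loads. Nor have we shown that the second-moment bound of Section 6 can be attained under exactly equal treatment.

## Appendix A. Heavy-Traffic Estimates

Let $M/m\to x\in(0,\infty)$ in heavy traffic, so that $Mu\to x$ and $c_0\to1$. We note that $1/\sigma=1+pu$. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$, and $\simeq$ denotes equality up to a negligible term. By (1) and the Cauchy–Schwarz inequality, an event of negligible probability contributes negligibly to the mean of any variable bounded by $Q$.

Put $b\equiv\lceil\varepsilon^{-1/4}\rceil$ and fix $T>0$. We first show that, uniformly for $b\le t\le T/\varepsilon$ and integers $n\ge M/2$,
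$$\Pr(D_t>n)\simeq c_0\,\sigma^{n+1}e^{-qaut}.\tag{20}$$

Outside an event of negligible probability, $H\le M/4$ throughout $[-t,0]$, and arrivals to $Q$ minus releases do not exceed $M/4$ on any subinterval. The first assertion follows from the geometric tail of $H$. The second follows from the exponential maximal inequality for Poisson processes, as the drift is negative and $M$ is of order $1/\varepsilon$.

When both hold, $L(0)>M/2$ implies that $L$ has not vanished in $[-t,0]$. Now $D_t\ge L(-t)-N_s(t)+N_a(t)$, with equality if $L$ has not vanished. Hence
$$\Pr(D_t>n)\simeq\Pr\big(L(-t)-N_s(t)+N_a(t)>n\big).$$

Let $\Lambda$ be the maximum over $[-t,0]$ of releases minus high-priority arrivals, counted from $-t$. Then $N_s(t)=(\Lambda-H(-t))^+$. Since $t\ge b$, the event $\Lambda<H(-t)$ has negligible probability, so we may replace $L(-t)-N_s(t)$ by $Q(-t)-\Lambda$. The variables $Q(-t)$, $\Lambda$ and $N_a(t)$ are independent, and therefore
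$$\Pr(D_t>n)\simeq\mathbb E\min\{1,\sigma^{\,n+1+\Lambda-N_a(t)}\}.$$
The exponent is negative with negligible probability, by the same maximal inequality, and $\mathbb E\sigma^{-2N_a(t)}$ is bounded. The minimum can thus be dropped. Finally,
$$\mathbb E\sigma^{-N_a(t)}=e^{paut},\qquad \mathbb E\sigma^\Lambda=\Pr(Q(-t)\ge\Lambda)=\Pr(W_{\rm F}>t)\simeq c_0e^{-aut},$$
which proves (20).

We sum (20) over $n\ge M$. The terms with $n>\varepsilon^{-2}$ have negligible sum on both sides. Together with (6), this gives, for $b\le t\le T/\varepsilon$,
$$\Phi(t)\simeq\frac{c_0\sigma^M}{pu}e^{-qaut},\qquad U_{\rm F}(t)\simeq\frac{c_0q}{pu}e^{-aut}.\tag{21}$$
Define $t_0$ by $e^{-paut_0}=\sigma^M$, and set $R^*\equiv c_0\sigma^{M/p}/u$. Both are of order $1/\varepsilon$, and we take $T$ large enough that $t_0+b^2\le T/\varepsilon$. With $y\equiv au(t-t_0)$,
$$\Phi(t)\simeq\frac{R^*}{p}e^{-qy},\qquad \Phi(t)-U_{\rm F}(t)\simeq R^*\,\frac{e^{-qy}-qe^{-y}}{p}.\tag{22}$$

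Taking $t=t_0$ in (9) shows that $R_{\rm nh}\ge R^*-o(1)$. Also, by (6),
$$R_{\rm F}-R^*\simeq\frac{c_0}{u}\left[(1+u)^{-M}-(1+pu)^{-M/p}\right]=\frac{c_0e^{-Mu}}{u}\left[\tfrac12qMu^2+O(u^2)\right]\to\tfrac12qxe^{-x}.$$
To complete the proof of (14), it remains to show that $R_{\rm nh}\le R^*+o(1)$.

## Appendix B. No-Harm Rule

We retain the notation of Appendix A and fix $\eta>0$. The symbols $c$ and $C$ denote positive constants independent of $\varepsilon$ and $t$. For $t_0\le t_1\le T/\varepsilon$, consider the threshold rule
$$k(v)=\begin{cases}M-b&\text{for } v\le t_0,\\ M&\text{for } t_0<v\le t_1,\\ \infty&\text{for } v>t_1.\end{cases}$$

When $t_1=t_0$, relations (9), (T3) and (22) give $R\ge R^*/p-O(1)$. When $t_1=T/\varepsilon$, property (T1) gives $R\le\mathbb EZ_a+\Phi(t_1)<R^*$, provided that $T$ was chosen large enough.

The ramping is continuous in $t_1$. Indeed, almost surely no walk-in has age exactly $t_1$ at a slot. The path over a regeneration cycle is then locally constant in $t_1$, and dominated convergence applies because $X\le L$. For small $\varepsilon$, we may therefore choose $t_1$ so that
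$$R=R^*+\eta .$$
We shall verify (3) for this rule.

Outside an event of negligible probability, the following statements hold.

1. $Z_a\le b$. This follows from the geometric tail of $Z_a$.
2. If $Y_b>0$, then $X\ge M-b$. Otherwise (T2) would give $Z_w\ge Y>N_w(b)$, which has negligible probability.
3. If $Y_{t_0+b^2}>0$, then $X\ge M$. In this case a walk-in older than $t_0$ was waiting throughout $[-b^2,0]$, so no admission in that period took $X$ below $M$. Statement 2, applied at time $-b^2$, gives $X(-b^2)\ge M-b$. The event $N_a(b^2)<b$ has negligible probability.

Suppose first that $b\le t\le t_1$. Equality holds in (8), so $R+U(t)=\Phi(t)+\mathbb E\Delta$, where
$$\Delta\equiv(X-M)^++(D_t-X)^+-(D_t-M)^+ .$$
We have $0\le\Delta\le\min(L,|X-M|)$, and $\Delta=0$ when $X$ lies between $M$ and $D_t$. Put $t_-\equiv\min(t,t_0)$ and $t_+\equiv\max(t,t_0+b^2)$. Assuming statements 1–3, there are two remaining cases.

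If $X<\min(M,D_t)$, then $Y_t>0$, and statement 2 gives $D_t>X\ge M-b$. Statement 3 gives $D_{t_0+b^2}\le X<M$.

If $X>\max(M,D_t)$, then $X>D_{t_1}$, and (T1) at $\tau=t_1$ gives $D_t<X\le M+b$. Since $X>k(t_0)+Z_a$, property (T1) at $\tau=t_0$ gives $D_{t_0}\ge X>M$.

In both cases, $\Delta\le b$, $D_{t_-}>M-b$ and $D_{t_+}\le M+b$. By (20), and because $D_t$ is non-increasing,
$$\mathbb E\Delta\le b\big[\Pr(D_{t_-}>M-b)-\Pr(D_{t_+}>M+b)\big]+O(\varepsilon)\le C\varepsilon b\,(|t-t_0|+b^2).$$

The function $(e^{-qy}-qe^{-y})/p$ has a unique maximum at $y=0$, with value one and second derivative $-q$. As $y$ stays bounded, (22) gives
$$\Phi(t)-U_{\rm F}(t)\le R^*-c\varepsilon(t-t_0)^2+O(\varepsilon).$$
Combining these estimates and completing the square, we obtain
$$U(t)-U_{\rm F}(t)\le-\eta-\tfrac12c\varepsilon(t-t_0)^2+O(\varepsilon b^3).\tag{23}$$
Since $\varepsilon b^3\to0$, this is negative throughout $[b,t_1]$ for small $\varepsilon$.

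For $t<b$, we use $U(t)\le U(b)+wb$ and $U_{\rm F}(t)\ge U_{\rm F}(b)$. At $t=b$, the right side of (23) is negative and of order $1/\varepsilon$, which outweighs $wb$.

For $t>t_1$, we use (T3). The representation (4)–(5), with $w$ in place of $\lambda$, shows that the wait under walk-in priority is a mixture of exponentials whose rates are bounded away from zero. Hence $U(t)\le Ce^{-c(t-t_1)}$. The atom in (6) gives
$$U_{\rm F}(t)\ge(c/\varepsilon)\,e^{-au(t-t_1)},$$
which is larger for small $\varepsilon$, since $au\to0$.

The rule therefore does no harm, and $R_{\rm nh}\le R^*+\eta$ for all small $\varepsilon$. As $\eta$ was arbitrary, (14) follows.

## Appendix C. Stack Overshoot

Under the stack rule, the number of waiting high-priority and fast patients is an M/M/1 queue length with load $\rho\equiv\sigma-g$. Since $1-\rho=\varepsilon+g$, we have $\mathbb EG\le1/g$. The length $B$ of a round is distributed as a busy period of this queue, with the standard moments
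$$\mathbb EB=\frac1{1-\rho},\qquad \mathbb EB^2=\frac2{(1-\rho)^3},\qquad \mathbb EB^3=\frac{6(1+\rho)}{(1-\rho)^5}.$$
Given $B$, the number $\xi$ of patients stacked in the round is Poisson with mean $gB$. In particular, $1-\mathbb E\xi=\varepsilon\,\mathbb EB$.

From round to round, the height of the stack evolves as $S\mapsto(S+\xi-1)^+$. Thus $S$ is distributed as the maximum of a random walk. For that maximum to equal $j$, the walk must visit $j$ and never afterwards exceed it, so $\Pr(S=j)\le\Pr(S=0)$.

Balancing the flow through the stack gives $\Pr(S=0)\Pr(\xi=0)=1-\mathbb E\xi$. Also $\Pr(\xi=0)\ge1/2$, because the first event of a round is a release with probability $1/(1+\sigma)$. Hence
$$\Pr(S=j)\le2\varepsilon\,\mathbb EB\quad\text{for all }j.$$

The $i$-th patient stacked in a round contributes to $J$ only if $K-i<S\le K$. This event has probability at most $2i\varepsilon\,\mathbb EB$, and is independent of the anonymous arrivals and releases in the current and subsequent rounds.

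Let $T_i$ be the number of high-priority and fast patients that this patient finds waiting. All later arrivals go first, so the conditional mean wait is $(T_i+1)/\varepsilon$. Rounds occur at rate $1/\mathbb EB$, and Little's law gives
$$\mathbb EJ\le2\,\mathbb E\sum_{i=1}^{\xi}i\,(T_i+1).$$

At the $i$-th stacking, the conditional mean of $\xi-i$ is $(T_i+1)\mathbb E\xi$. Moreover, $\sum_i i(\xi-i)=(\xi^3-\xi)/6$. Therefore
$$\mathbb E\sum_{i=1}^{\xi}i\,(T_i+1)=\frac{g^3\mathbb EB^3+3g^2\mathbb EB^2}{6g\,\mathbb EB}=\frac{g^2(1+\rho)}{(1-\rho)^4}+\frac{g}{(1-\rho)^2}\le\frac{1+\sigma}{g^2}.$$
It follows that $\mathbb EG+\mathbb EJ\le1/g+4/g^2\le5/g^2$.

## Appendix D. Insertion Rule

To prove (19), choose in turn $\gamma>0$, an integer $n\ge1$ and $0<s\le\min(p,q)$, such that
$$2\gamma+e^{-n\gamma}+sn\gamma<\delta .$$
Put $d\equiv\lceil\gamma/\varepsilon\rceil$ and, in this appendix, $K\equiv\ln(1/q)/\varepsilon$.

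The intermediate patients form a single list and are admitted from its head. Each arrival holds an independent *ticket* $I\in\{0,\dots,n+1\}$, with $\Pr(I\ge i)=s^i$. A holder of ticket $i\le n$ is inserted directly behind the first $id$ patients, or at the end if the list is shorter. Ticket $n+1$ always goes to the end. This defines the anonymous system.

A round now ends at every slot, and $L^\circ$ denotes the length of the list at the start of a round. In steady state, $L$ exceeds $L^\circ$ only by the arrivals in the current round. Hence $\varepsilon L^\circ$ also tends to a unit exponential.

For $1\le i\le n$, choose an integer $K_i\ge id$ and $\theta_i\in[0,1)$ such that
$$\Pr(id\le L^\circ<K_i)+\theta_i\Pr(L^\circ=K_i)=p\Pr(L^\circ\ge id).$$
The exponential limit implies that $K_i\le id+K+d/2$ for small $\varepsilon$. A holder of ticket $i$ is to be an ambulance patient with probability
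$$\pi_i=\begin{cases}p&\text{for } L^\circ<id,\\ 1&\text{for } id\le L^\circ<K_i,\\ \theta_i&\text{for } L^\circ=K_i,\\ 0&\text{for } L^\circ>K_i.\end{cases}$$
We set $\pi_{n+1}=p$, and determine $\pi_0$ from $\sum_i\Pr(I=i)\pi_i=p$. Then $\pi_0$ lies between $(p-s)/(1-s)$ and $p/(1-s)$, and so is a probability.

The rule gives an ambulance arrival ticket $i$ with probability $\Pr(I=i)\pi_i/p$, and gives a walk-in that ticket with probability $\Pr(I=i)(1-\pi_i)/q$. This reproduces both the anonymous system and the probabilities $\pi_i$.

By construction, $\pi_i-p$ is a function of $L^\circ$ with mean zero. For $i\le n$, it vanishes unless $L^\circ\ge id$. On that event, the patient enters at position $id+1$. The wait is then a function of the anonymous arrivals and releases in the current and subsequent rounds alone, and these are independent of $L^\circ$. Hence the expected sum of $(\pi_I-p)f(\text{wait})$ over a round is zero for every bounded $f$, which is equal treatment.

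Define a patient's *rank* as one plus the number of high-priority and listed patients ahead. The rank starts at no more than $Q+1$, falls at unit rate, and rises at rate at most $1-\lambda s^{n+1}$. The wait is therefore stochastically smaller than the sum of $Q+1$ independent M/M/1 busy periods, at a load bounded away from one. By (1), $\mathbb Ee^{c\varepsilon W}\le2$ for some $c>0$ and all small $\varepsilon$. This proves the tail bound in (19).

To bound the ramping, we divide the waiting ambulance patients into four groups.

1. *Holders of ticket 0.* They start at rank $H+1$. Their mean wait is $O(1)$, and hence so is their mean number.

2. *Holders of a ticket $i\ge1$ whose rank is at most $(i-1)d$.* At ranks up to $jd$, where $1\le j\le n$, the rank rises at rate at most $1-\lambda s^j$. After stepping down from a given rank in $((j-1)d,jd]$, a patient never returns to it with probability at least $\lambda s^j$. The mean time spent at that rank is thus at most $1/(\lambda s^j)$. Tickets above $j$ arrive at rate $\lambda s^{j+1}$, so each such rank contributes at most $s$. The mean size of this group is at most $snd$.

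3. *The other holders of ticket $n+1$.* Their ranks exceed $nd$, so they number at most $(Q-nd)^+$.

4. *The other ambulance patients, with tickets $1\le i\le n$.* Each has rank above $(i-1)d$, and arrived in a round that began with $Q=L^\circ\le K_i$. The tail bound, and the exponential tail of the round length, show that all these rounds began within the last $2\varepsilon^{-3/2}$ time units, outside an event of negligible probability. The probability that $Q$ rises by more than $d/2$ within this window is also negligible. Each such patient therefore has $Q\le id+K+d$, and so has fewer than $K+2d$ patients behind. The group has at most $K+2d+1$ members.

Adding the four contributions gives
$$\limsup_{\varepsilon\to0}\ \varepsilon\,\mathbb E(X-K)^+\le2\gamma+sn\gamma+e^{-n\gamma}<\delta .$$
For $M\ge K$, we have $R\le\mathbb E(X-K)^+$. For $M<K$, the inequality $X\le L$ gives
$$R\le\mathbb E(X-K)^++\mathbb E(L-M)^+-\mathbb E(L-K)^+ .$$
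Since $\mathbb E(L-K)^+=q\,\mathbb EL+o(1/\varepsilon)$, this completes the proof of (19).
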